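# THE WORST-CASE COST OF RECOVERING SIGNALS FROM THE RECTANGULAR-WINDOW STFT MAGNITUDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jaganathan, Eldar and Hassibi proved that a semidefinite program recovers every nowhere-vanishing signal of length $N$ from its Short-Time Fourier Transform (STFT) magnitude when the hop $L$ is $1$ and the window length satisfies $2\le W\le N/2$. They suggested an extension to $2L\le W\le N/2$. We study how far such a guarantee can go for real signals, exact data and the rectangular window. The relevant quantity is the distance $\delta$ from $W$ to the nearest multiple of $L$.

In the suggested range, if $\delta\ge3$ and $N\equiv1\pmod L$, then $2^\delta/\delta^2$ positive signals can share an STFT magnitude, and the program fails on a uniquely determined signal. For every fixed non-integer ratio $W/L>2$, however large, recovering uniquely determined signals is NP-hard under randomized reductions. Conversely, if $10L<W\le N/2$, there are at most $48L\cdot2^\delta$ nowhere-vanishing solutions up to sign, and we list the rational ones in time $2^\delta$ times a polynomial. Under the randomized exponential time hypothesis, this factor cannot be reduced to $2^{o(\delta)}$.

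*Index Terms*— STFT phase retrieval, semidefinite relaxation, NP-hardness, list decoding.

## 1. INTRODUCTION

The Fourier magnitude of a one-dimensional signal is typically shared by exponentially many other signals. Measuring the Fourier magnitudes of overlapping sections, as in speech processing and ptychography, removes most of this ambiguity. It is natural to expect that enough overlap also makes recovery computationally easy.

Jaganathan, Eldar and Hassibi [1] gave two guarantees for a nowhere-vanishing window with $L<W\le N/2$. First, almost all signals are determined up to sign. Second, if $L=1$, the semidefinite program of Sun and Smith [2] recovers *every* nowhere-vanishing signal [1, Theorem 4.1]. On the basis of simulations with the rectangular window, they proposed extending the second guarantee to $2L\le W\le N/2$.

We examine this proposal for the same window, allowing any algorithm. The answer depends on
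$$\delta=\min_{k\in\mathbb Z}|W-kL|.$$

**(i) Lower bounds:** Huang and Xu [3] showed that Fourier phase retrieval with a known first sample is NP-hard, by encoding a product of integers in the choice of zeros. A hardness result for frames of minimal size is given in [4]. Both concern problems with almost no redundancy, whereas the STFT supplies about $W/L$ equations per unknown. The STFT ambiguities constructed in [5] use long runs of zeros.

We show that redundancy and the absence of zeros do not remove these difficulties. For $\delta\ge3$ and $N\equiv1\pmod L$, the proposed extension is false, and the number of solutions can be exponential in $\delta$ (Theorem 3.1). Building on the idea of [3], we also encode Boolean formulas of size proportional to $\delta$ in signals with $1\le|x[n]|\le65$ (Theorem 3.2). This makes recovery hard at every fixed non-integer ratio $W/L>2$, even when the solution is unique (Corollary 3.1).

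**(ii) A matching algorithm:** For $L>1$ and $2L\le W\le N/2$, the efficient recovery guarantees known to us in this model require samples in advance. Nawab, Quatieri and Lim [6] need the first $L$ samples. The journal version [7] of [1] needs $\lfloor L/2\rfloor+1$ samples and covers almost all signals.

For $10L<W\le N/2$, we find all rational nowhere-vanishing solutions, with no samples given, at a cost exponential only in $\delta$ (Theorem 4.1). For example, the problem takes polynomial time when $W=11L$, although it is hard when $W=100.5L$.

These are worst-case results for exact data. The hard instances are specified to polynomially many digits, and they use the indexing of [1], in which the first section contains a single sample. They do not contradict Conjecture IV.1 of [7], which concerns *most* signals.

Section 2 fixes the model. Sections 3 and 4 give the lower and upper bounds, and Section 5 contains a small explicit counterexample.

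## 2. PROBLEM SETUP

Throughout, $\mathbf x\in\mathbb R^N$, the window has $W$ unit entries, and $2L\le W\le N/2$. As in [1], there are $M=\lfloor(N+W-1)/L\rfloor$ sections,
$$J_m=[mL-W+1,\,mL]\cap[0,N-1],\qquad 0\le m<M.$$
In particular, $J_0=\{0\}$ and $J_1=[0,L]$. We identify $\mathbf x$ with $\sum_n x[n]z^n$ and write $X_m=\sum_{n\in J_m}x[n]z^n$. We use the following notation.

- $\mathbf x$ is *nowhere-vanishing* if none of its samples is zero.
- For a rational function $f$, we put $\bar f(z)=f(1/z)$ and $|f|^2=f\bar f$.
- $\operatorname{ord}f$ is the order of $f$ at $0$, and $\deg f$ is the degree of its numerator minus that of its denominator. For a Laurent polynomial these are the lowest and highest exponents.
- $\operatorname{span}f=\deg f-\operatorname{ord}f$. This is additive over products.
- The *reversal* of a polynomial $f$ is $z^{\deg f}\bar f$.

The squared STFT magnitudes of section $m$ are the values of $R_m=|X_m|^2$ at the $N$th roots of unity. Since $W\le N/2$, they determine $R_m$. We take the coefficients of the $R_m$ as the data, so the problem is
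$$\text{find }\mathbf x\quad\text{s.t.}\quad|X_m|^2=R_m\ \text{ for }0\le m<M.\tag{P}$$
Running times count bit operations on rational data. The relaxation analyzed in [1] is
$$\text{minimize }\operatorname{trace}\mathbf X\quad\text{s.t.}\quad\sum_{i,j\in J_m}\mathbf X[i,j]z^{i-j}=R_m\ \text{ for all }m,\quad\mathbf X\succeq0.\tag{R}$$

We need two classical facts.

**Zero flipping** (see [8]): Let $P$ be a real polynomial with $P(0)\ne0$, factored into real irreducibles. The real polynomials $P'$ with $P'(0)\neq0$ and $|P'|^2=|P|^2$ are, up to sign, those obtained by reversing some of the factors. There are at most $2^{\deg P}$ of them up to sign.

**Extrapolation** [6]: A nowhere-vanishing solution of (P) is the only solution with its section $X_1$, and it can be computed from $X_1$ and the data.

To see this, let $m\ge2$ and $J_m=[i,j]$, and suppose the earlier sections are known. Then
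$$(z^{-i}X_m)(z^j\bar X_m)=z^{j-i}R_m.$$
The first factor is known modulo $z^L$, since $W\ge2L$, and it has a nonzero constant term. Division gives the second factor modulo $z^L$, which contains all the new samples. The sections cover the signal because $(M-1)L\ge N+W-2L\ge N$.

## 3. LOWER BOUNDS

Our examples are sums of shifted copies of one short filter $H$, placed so that no section with $m\ge1$ splits a copy. These sections see $H$ only through $|H|^2$. This is the common-factor ambiguity familiar from vectorial phase retrieval [9]. The section $m=0$ reveals $|H(0)|$, which imposes a product constraint as in [3].

Suppose $N\equiv1\pmod L$ and $1\le g\le\delta$. Cut $[0,N)$ into *pieces* by starting a new piece at each position $c\ge2$ with $c\equiv1$ or $c\equiv1-W\pmod L$. With $r=W\bmod L$, the pieces have lengths
$$L-r+1,\ r,\ L-r,\ r,\ \dots,\ L-r,\ r.$$
Each length is at least $\delta$, and the first exceeds $\delta$. Every $J_m$ with $m\ge1$ is a union of pieces.

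Define a polynomial $T$ as follows. On a piece $[i,j)$, put the coefficient $6$ at position $j-g$, and the coefficient $2$ at those positions $i,i+g,i+2g,\dots$ that are less than $j-g$. Then change the coefficient at position $0$ from $2$ to $1$. Let $T_m$ be the part of $T$ supported on $J_m$.

Let $\deg H=g-1$. In the signal $HT$, each copy of $H$ lies inside one piece. Each position is covered by one or two copies, and if there are two, exactly one has weight $6$. The data of $HT$ are
$$R_0=H(0)^2,\qquad R_m=|H|^2|T_m|^2\quad(m\ge1).\tag{1}$$
Lemma 3.1 below uses the parity of the coefficients of $T$ to exclude solutions of any other form.

**Theorem 3.1.** *Suppose $2L\le W\le N/2$, $N\equiv1\pmod L$ and $\delta\ge3$. Then, for the rectangular window:*

1. *At least $2^\delta/\delta^2$ signals with positive samples share one STFT magnitude.*
2. *There is a signal $\mathbf x$ with positive samples that is determined up to sign by its STFT magnitude, but for which $\mathbf x\mathbf x^T$ is not the unique minimizer of (R).*

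*Proof.* For the first claim, take $g=\delta$. For $I\subseteq\{1,\dots,\delta-1\}$, let
$$H_I=\prod_{i\in I}(2^i+z)\prod_{i\notin I}(1+2^iz).$$
The $2^{\delta-1}$ signals $H_IT$ are distinct and positive. By (1), their data depend only on $\sum_{i\in I}i$. This sum takes at most $\delta(\delta-1)/2+1\le\delta^2/2$ values, which proves the claim.

For the second, take $g=3$. Reversing factors of $(1+3z)(1+5z)$ gives four positive signals $\mathbf x_1,\mathbf x_3,\mathbf x_5,\mathbf x_{15}$, indexed by their first samples. They have the same $R_m$ for $m\ge1$. They also have the same energy, namely the constant coefficient of $|H|^2|T|^2$. By Lemma 3.1, $\mathbf x_3$ is determined up to sign. However, the rank-two matrix
$$\mathbf X=\tfrac{27}{28}\,\mathbf x_1\mathbf x_1^T+\tfrac1{28}\,\mathbf x_{15}\mathbf x_{15}^T\tag{2}$$
has $\mathbf X[0,0]=9$. It is therefore feasible for the data of $\mathbf x_3$, and it has the same trace as $\mathbf x_3\mathbf x_3^T$. □

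**Theorem 3.2.** *Consider a 3-CNF formula with $v$ variables and $k\ge1$ clauses, and suppose*

1. *$2L\le W\le N/2$ and $N\equiv1\pmod L$,*
2. *$4(v+k+2)\le\delta$.*

*In time polynomial in $N$, one can compute rational data for the rectangular window whose real solutions, up to sign, correspond bijectively to the satisfying assignments. Every solution is rational and has $1\le|x[n]|\le65$ for all $n$. Moreover, $x[0]x[1]<0$ exactly when the first variable is true.*

*Proof.* Repeat a clause at most twice so that $s=v+k\equiv1\pmod3$. Put $g=4s-1$. Then $g<\delta$, and $g$ is an odd multiple of $3$.

We start with the textbook reduction to subset sum. Index the coordinates of $\mathbb Z^s$ by the variables and clauses. For each literal, take the vector with a $1$ at its variable and at each clause containing it. For each clause, take its unit vector and twice its unit vector. Call these vectors $e_1,\dots,e_{2s}$, where $e_1$ and $e_2$ belong to the first variable and its negation.

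Let $\tau$ equal $1$ on the variables and $4$ on the clauses. A clause with one, two or three true literals can be completed to $4$ in exactly one way, and a clause with none cannot. Hence the sets $I$ with $\sum_{i\in I}e_i=\tau$ correspond bijectively to the satisfying assignments.

Next we turn sums into products of numbers close to $1$. Let $\Omega$ be a large multiple of $6\cdot s!$, and put $\mu_j=1+(\Omega+j)\Omega$ for $0\le j\le s$. These integers are coprime to $\Omega$, hence to $6$. They are pairwise coprime, since a prime dividing two of them would divide $\Omega$. So $3$ and the ratios $\rho_j=\mu_j/\mu_0\in(1,1+s/\Omega)$, $1\le j\le s$, are multiplicatively independent. Put
$$a_i=\prod_j\rho_j^{\,e_i[j]}>1,\qquad t=3\prod_j\rho_j^{\,\tau[j]}.$$

The polynomial $(z^g-1)/(z^3-1)$ is a product of $2s-2$ distinct quadratics $1-uz+z^2$ with $|u|<2$. Choose distinct rational approximations $u_3,\dots,u_{2s}\in(-2,2)$ to these values of $u$, and set
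$$f_1=1+3a_1z,\qquad f_2=1-3a_2z,\qquad f_i=1-u_iz+a_iz^2\quad(i\ge3).$$
These are distinct real irreducibles with all zeros strictly inside the unit circle. Their product $F$ has degree $g-1$. Let $H_I$ be obtained from $F$ by reversing the factors indexed by $I$, with the sign chosen so that $H_I(0)>0$. The $H_I$ are distinct, and
$$H_I(0)=3^{|I\cap\{1,2\}|}\prod_{i\in I}a_i.$$
The equation $\sum_{i\in I}e_i=\tau$ forces $|I\cap\{1,2\}|=1$. By independence, it is therefore equivalent to $H_I(0)=t$. We output
$$R_0=t^2,\qquad R_m=|F|^2|T_m|^2\quad(m\ge1).$$

Take $1/\Omega$ and the errors in the $u_i$ below $2^{-Cs}$, for a large absolute constant $C$. This requires polynomially many bits. There are $2s$ factors, each with bounded degree and coefficients. So whenever $H_I(0)=t$, every coefficient of $H_I$ is within $0.1$ of the corresponding coefficient of
$$(3\mp8z-3z^2)(1+z^3+\dots+z^{g-3}),$$
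with the minus sign exactly when $1\in I$.

Each sample of $H_IT$ is then within $0.8$ of a number of the form $w\eta$, $6\eta'$ or $w\eta+6\eta'$, where $w\in\{1,2\}$ and $\eta,\eta'\in\{\pm3,\pm8\}$. All such numbers have magnitude between $2$ and $64$, so $1\le|x[n]|\le65$. Since $g<\delta$, we have $T\equiv1\pmod{z^2}$. Thus $x[0]$ and $x[1]$ are the first two coefficients of $H_I$, which gives the claim about the sign.

By Lemma 3.1, the signals $\pm H_IT$ with $H_I(0)=t$ are the only solutions. □

The *randomized exponential time hypothesis* states that, for some $\varepsilon>0$, no randomized algorithm solves 3-SAT on $v$ variables in time $O(2^{\varepsilon v})$.

**Corollary 3.1.** *Fix a non-integer rational ratio $W/L>2$. Deciding whether (P) has a solution is NP-hard. Suppose further that the data are promised to determine, up to sign, a rational signal with $1\le|x[n]|\le65$. Then even the sign of $x[0]x[1]$ cannot be found*

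1. *in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$;*
2. *in time $2^{o(\delta)}$ times a polynomial in the input size, unless the randomized exponential time hypothesis fails.*

*Proof.* Here $\delta$ is a fixed positive multiple of $L$. Theorem 3.2 therefore applies with $L,W,N,\delta=\Theta(v+k)$, which gives NP-hardness.

Given an algorithm for the sign, run it with each variable listed first in turn, stopping it at its time bound, and check the resulting assignment. This decides satisfiability for formulas with at most one satisfying assignment. A polynomial algorithm for that problem implies $\mathrm{NP}=\mathrm{RP}$ [10].

For the last claim, fix $\varepsilon>0$. The sparsification lemma [11] writes a 3-CNF formula, in time $2^{\varepsilon v}v^{O(1)}$, as a disjunction of at most $2^{\varepsilon v}$ 3-CNF formulas on the same variables, each with $O_\varepsilon(v)$ clauses. If the original has at most one satisfying assignment, so does each of these. A $2^{o(\delta)}$ algorithm would thus solve Unique 3-SAT in time $O(2^{2\varepsilon v})$ for every $\varepsilon$. By [12], the same would hold for 3-SAT with randomization. □

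**Lemma 3.1.** *Let $F$, of degree $g-1$, be a product of rational polynomials that are irreducible over $\mathbb R$. Suppose their constant and leading coefficients, and a number $t>0$, are ratios of odd integers. Let $\mathcal H$ consist of the polynomials $H$ obtained from $F$ by reversing factors and satisfying $|H(0)|=t$. If $HT$ is nowhere-vanishing for all $H\in\mathcal H$, then the real solutions for the data $R_0=t^2$, $R_m=|F|^2|T_m|^2$ $(m\ge1)$ are exactly the signals $\pm HT$ with $H\in\mathcal H$.*

*Proof.* These signals are solutions by (1). Conversely, take any solution, and write $T_1=\prod_{i=1}^d(1-\theta_iz)$. By zero flipping, $X_1=\pm HT_1'$, where $H$ and $T_1'$ arise from $F$ and $T_1$ by reversing real factors. Comparing constant terms gives $t=|H(0)\Pi|$, where $\Pi$ is the product of the $\theta_i$ in the reversed factors of $T_1$. Hence $\Pi$ is a ratio of odd integers.

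Each $\theta_i$ is a root of $z^dT_1(1/z)$, a monic integer polynomial whose other coefficients are even. So $\theta_i$ and $\theta_i^d/2$ are algebraic integers. If the product $\Pi$ were nonempty, $\Pi^d/2$ would be a rational algebraic integer, hence an integer. This is impossible for a ratio of odd integers.

Thus $X_1=\pm HT_1$ with $H\in\mathcal H$, and extrapolation gives $\mathbf x=\pm HT$. □

## 4. RECOVERY ALGORITHM

We now show that, when $W>10L$, a common factor of degree at most $\delta$ is the only source of exponential cost. Put
$$K=\lfloor(W-1)/L\rfloor\ge10,\qquad c=(K+1)L-W+1\in[1,L].$$
Then $\delta=\min(c-1,\,L-c+1)$. The sections $X_1,\dots,X_K$ all start at position $0$, while $X_{K+1}$ omits the initial part $Q=\sum_{n<c}x[n]z^n$.

For a nowhere-vanishing signal, define
$$H=\gcd(X_1,\dots,X_K),\qquad X_j=Hp_j,\qquad S=|H|^2,\qquad h=\deg H,$$
scaled so that $p_1(0)=1$. We have $H(0)\neq0$. Since $H$ divides $z^{-L-1}(X_2-X_1)$, we also have $h<L$.

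The first $K$ sections leave at most two possibilities for everything but $H$ (Lemma 4.1). The next section gives a short list for $Q\bar H$ (Lemma 4.2), using a list-decoding step in a degenerate case (Lemma 4.3). What remains unknown is a factor of both $Q$ and $X_1-Q$, and one of these is short.

---

**Algorithm 1** Listing the nowhere-vanishing solutions

**Input:** $R_0,\dots,R_{M-1}$, $L$, $W$, $N$.

1. List the candidates for $(p_1,\dots,p_K,S)$ by Lemma 4.1.
2. For each, list the candidates for $a=Q\bar H$ by Lemma 4.2.
3. Let $P$ be the denominator of $a/(Sp_1)$ in lowest terms, with $P(0)=1$. List the polynomials $G$ with $\deg G\le\delta$, $G(0)\ne0$ and $|G|^2=R_1/|P|^2$.
4. Extrapolate from each $X_1=GP$, checking every section as it is produced.

Drop any branch on which a step cannot be carried out, a sample vanishes, or a section disagrees with the data.

**Output:** The remaining signals.

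---

**Theorem 4.1.** *Suppose the window is rectangular and $10L<W\le N/2$. Then:*

1. *Problem (P) has at most $48L\cdot2^\delta$ nowhere-vanishing real solutions up to sign.*
2. *For rational data, Algorithm 1 lists all rational nowhere-vanishing solutions deterministically, in time $2^\delta$ times a polynomial in the input size.*

*In particular, the time is polynomial if $L$ divides $W$, or more generally if $\delta=O(\log N)$.*

*Proof.* We work over $\mathbb F=\mathbb R$ for the first claim and $\mathbb F=\mathbb Q$ for the second. By Lemmas 4.1 and 4.2, the first two steps create at most $48L$ branches, and every nowhere-vanishing solution lies on one of them.

On that branch $a/(Sp_1)=Q/X_1$, so $X_1=GP$, where $G$ is a greatest common divisor of $Q$ and $X_1$. Now $G$ divides $Q$, of degree $c-1$. Since $G(0)\ne0$, it also divides $z^{-c}(X_1-Q)$, of degree $L-c$. Hence $\deg G\le\delta$. Zero flipping leaves at most $2^\delta$ choices of $G$ up to sign, and each extends to at most one nowhere-vanishing solution.

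Over $\mathbb Q$, the lemmas use linear algebra, polynomial gcds and root finding in $\mathbb Q(z)$, on objects of polynomial size. These take polynomial time, since rational polynomials in one or two variables can be factored in polynomial time [13, 14]. In step 3 we factor $|G|^2$ over $\mathbb Q$, choose one factor from each pair of mutual reversals, and fix the scale by a square root.

Finally, the numbers in step 4 do not grow from section to section. A section that passes its check is a rational factor of $R_m$ with prescribed energy. The standard bound on coefficients of factors (see [13]) shows that it has polynomial bit size. □

**Lemma 4.1.** *The data yield a list of at most two tuples that contains $(p_1,\dots,p_K,S)$ for every nowhere-vanishing solution.*

*Proof.* For $2\le j\le K$, let $B_j=X_j-X_{j-1}$ and $b_j=z^{jL}\bar B_j$. Then $b_j$ is a nonzero polynomial of degree less than $L$. We have
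$$R_j-R_{j-1}=X_j\bar B_j+B_j\bar X_{j-1},$$
and the last term has only positive exponents. Therefore
$$C_j:=z^{jL}(R_j-R_{j-1})\equiv X_2b_j\pmod{z^{2L+1}}.$$

We now use the cross-relation idea from blind channel identification [15]. Find polynomials $f,f'$ of degree less than $L$, not both zero, with $C_jf\equiv C_2f'\pmod{z^{2L+1}}$. The pair $(b_2,b_j)$ shows that they exist. Since $X_2(0)\ne0$, we get $b_jf\equiv b_2f'$, and the degrees force equality. So the data determine $b_j/b_2$, and hence
$$t_j=(X_j-X_1)/B_2=(B_2+\dots+B_j)/B_2.$$
Here $t_2=1$ and $t_3\notin\{0,1\}$.

With $\omega=B_2/X_1$, we have $X_j/X_1=1+t_j\omega$, so $R_j=R_1(1+t_j\omega)(1+\bar t_j\bar\omega)$. Eliminating $\bar\omega$ between $j=2$ and $j=3$ gives
$$R_3(1+\omega)-\bar t_3R_2(1+t_3\omega)=(1-\bar t_3)R_1(1+\omega)(1+t_3\omega).$$
This is a quadratic equation for $\omega$ over $\mathbb F(z)$ with nonzero leading coefficient. Each root determines all the ratios $X_j/X_1$, hence the $p_j$, and then $S=R_1/|p_1|^2$. □

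**Lemma 4.2.** *The data and a tuple $(p_1,\dots,p_K,S)$ yield a list of at most $24L$ elements that contains $a=Q\bar H$ for every nowhere-vanishing solution with that tuple.*

*Proof.* The tuple determines $h=L-\deg p_1$. Put $\ell=L-1$, $p=p_K$ and $y=z^{KL+1}$. Call a Laurent polynomial *short* if its exponents lie in $[-\ell,\ell]$. We have $X_{K+1}=Hp-Q+yB$ for a polynomial $B$ of degree at most $\ell$. Hence
$$R_{K+1}-R_K=\Lambda+\bar\Lambda+|Q|^2+|B|^2,\qquad\Lambda=p\alpha+y\bar p\beta+y\gamma,$$
where $\alpha=-\bar a$, $\beta=B\bar H$ and $\gamma=-B\bar Q$ are short and satisfy
$$\alpha\beta=S\gamma.\tag{3}$$

Let $\Gamma$ be the part of $R_{K+1}-R_K$ with exponents above $\ell$. Since $\operatorname{ord}\Lambda\ge-\ell$, only $\Lambda$ contributes to $\Gamma$. So for some short $\varphi$,
$$p\alpha+y\bar p\beta+y\gamma+\varphi=\Gamma.\tag{4}$$
This is a known linear system in four short unknowns. Let $\mathcal N$ be its null space. Conjugating the homogeneous equation and multiplying by $y$ shows that $\mathcal N$ is closed under
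$$(\alpha,\beta,\gamma,\varphi)\mapsto(\bar\beta,\bar\alpha,\bar\varphi,\bar\gamma).\tag{5}$$
If $\mathcal N=0$, then (4) determines $a$. Otherwise there are two cases, which can be told apart on a basis of $\mathcal N$. Write its elements as $\nu_i=(\alpha_i,\beta_i,\gamma_i,\varphi_i)$.

*Case 1: $\alpha_1\beta_2=\alpha_2\beta_1$ for all $\nu_1,\nu_2\in\mathcal N$.*

If $\gamma'$ and $\varphi'$ have exponents in $[-2\ell,2\ell]$ and $y\gamma'+\varphi'=0$, then both vanish, because $KL+1>4\ell$. Fix $\nu_1\ne0$. By this observation, $(\alpha_1,\beta_1)\ne(0,0)$. Pairing $\nu_1$ with its image under (5) gives $|\alpha_1|^2=|\beta_1|^2$, so $\alpha_1\beta_1\ne0$.

For any $\nu_2\in\mathcal N$, the first two entries of $\alpha_1\nu_2-\alpha_2\nu_1$ vanish, and by the same observation so do the last two. Thus every solution of (4) is a fixed solution plus $\lambda\nu_1$, with $\lambda\in\mathbb F(z)$. Equation (3) is quadratic in $\lambda$ with leading coefficient $\alpha_1\beta_1$. This leaves at most two candidates.

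*Case 2: $q=\alpha_1\beta_2-\alpha_2\beta_1\ne0$ for some $\nu_1,\nu_2\in\mathcal N$.*

Eliminating $\bar p$ from the two homogeneous equations gives
$$qp=u+yv,$$
where $q,u,v$ are known and have exponents in $[-2\ell,2\ell]$. Divide all three by $\gcd(q,u)$, taken as a polynomial with nonzero constant term. This preserves the exponent range and makes $q$ and $u$ coprime in $\mathbb F[z,z^{-1}]$.

Now $qX_{K+1}=U+yV$, where $U=Hu-qQ$ and $V=Hv+qB$ have exponents in $[-2\ell,3\ell]$. In
$$|q|^2R_{K+1}=\bar y\,\bar VU+\big(|U|^2+|V|^2\big)+y\,V\bar U,$$
the three terms occupy disjoint ranges of exponents, since $KL+1>10\ell$. We therefore know the sum and the product of $|U|^2$ and $|V|^2$. This leaves at most two values for $D=|U|^2$. Fix one.

The order of $qX_{K+1}$ is $\operatorname{ord}q+c$, which is below every exponent of $yV$. So $U\neq0$ and $\operatorname{ord}U=\operatorname{ord}q+c$. Put
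$$Z=U\bar H=Su-qa.$$
Then $|Z|^2=SD$. The order $o=\operatorname{ord}q+c-h$ of $Z$ and its span $n=h+\tfrac12\operatorname{span}D\le6\ell$ are both known.

We claim that $\operatorname{span}q>h$. Consider the identity
$$qp_5-u=yv-q(p-p_5).$$
Since $p-p_5=(X_K-X_5)/H$ has order $5L+1$ and $K\ge10$, the right side has order exactly $\operatorname{ord}q+5L+1$. This exceeds every exponent of $u$, so it is an exponent of $qp_5$. Hence $\operatorname{ord}q+5L+1\le\deg q+5L-h$, which is the claim.

Next we compute a Laurent polynomial $a_0$ such that
$$a=a_0+z^{c-h}t,\qquad t\in\mathbb F[z],\qquad\deg t<d:=\min(h,\,n-h).\tag{6}$$

- Suppose $d=h$. The difference $a-Sp_1=(Q-X_1)\bar H$ has order $c-h$, and $\deg a\le c-1$. So we take $a_0$ to be the part of $Sp_1$ with exponents below $c-h$.
- Suppose $d=n-h$. By linear algebra, find a short $a_0$ such that $Su-qa_0$ has exponents in $[o,o+n]$. The true $a$ is one such element. Then $a-a_0$ is $z^{c-h}$ times a polynomial of degree at most $n-\operatorname{span}q<n-h$.

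If $d=0$, then $a=a_0$. Otherwise $1\le d\le n/2$, and $S$ divides $|a|^2=S|Q|^2$. Lemma 4.3 then gives at most $2n\le12L$ candidates for each of the two values of $D$. □

The last step finds a factor $Z$ of $SD$ when about half of its coefficients are free. We use the auxiliary-polynomial method of Coppersmith [16] and Guruswami and Sudan [17], in the lattice form developed by Cohn and Heninger [18]. Since $q$ may share factors with $SD$, we need a lattice adapted to our equations.

**Lemma 4.3.** *Let $\mathcal O=\mathbb F[z,z^{-1}]$. Let $q,u,S,D,a_0\in\mathcal O$, with $qSD\ne0$, $q$ and $u$ coprime, $\bar S=S$ and $\operatorname{span}(SD)=2n$. Let $e\in\mathbb Z$ and $1\le d\le n/2$. There are at most $2n$ polynomials $t$ of degree less than $d$ for which $a=a_0+z^et$ satisfies*
$$|Su-qa|^2=SD\qquad\text{and}\qquad|a|^2/S\in\mathcal O.$$
*Over $\mathbb Q$, they can be listed in polynomial time.*

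*Proof.* We construct a nonzero polynomial of degree at most $2n$ over $\mathbb F(z)$ that has every such $t$ as a root. For an indeterminate $\xi$, put
$$A=\frac{Su-\xi}{q},\qquad A'=\frac{S\bar u-SD/\xi}{\bar q},\qquad\Phi=\frac{AA'}S=\frac{(Su-\xi)(\bar u-D/\xi)}{|q|^2}.$$
For a solution, substituting $\xi=Z=Su-qa$ gives the values $a$, $\bar a$ and $|a|^2/S$. Hence every $f\in\mathcal O[A,A',\Phi]$ has $f(Z)\in\mathcal O$.

For $j\ge1$, a form of degree $j$ in $A,A',\Phi$ involves only $\xi^{-j},\dots,\xi^j$. Write its coefficients of $\xi^j$ and $\xi^{-j}$ as
$$\big(-1/|q|^2\big)^j\lambda\qquad\text{and}\qquad\big(-SD/|q|^2\big)^j\lambda'.$$
Four such forms have the following pairs.

| Form | $A^j$ | $\Phi^j$ | $A'^{\,j}$ | $\Phi^{j-1}A'$ |
|---|---|---|---|---|
| $(\lambda,\lambda')$ | $(\bar q^{\,j},0)$ | $(\bar u^{\,j},u^j)$ | $(0,q^j)$ | $(0,u^{j-1}q)$ |

By coprimality, an $\mathcal O$-combination of the first two has $\lambda=1$, and an $\mathcal O$-combination of the last two has pair $(0,q)$. Take these two combinations for each $j=1,\dots,n$, together with the constant $1$. The coefficient matrix of these $2n+1$ functions is block triangular, with determinant
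$$\pm\prod_{j=1}^n\frac{q\,(SD)^j}{|q|^{4j}}.$$
With $\sigma=\operatorname{span}q$, this determinant has span $n\sigma+n(n+1)(n-2\sigma)$.

Multiply each function by $\xi^n$ and substitute $\xi=Su-qa_0-qz^et$, treating $t$ as an indeterminate. Let $\mathbf C$ be the matrix whose columns are the resulting coefficients of $1,t,\dots,t^{2n}$. The substitution is triangular with diagonal entries $(-qz^e)^i$, so it adds $n(2n+1)\sigma$ to the span. The terms in $\sigma$ cancel, and
$$\operatorname{span}\det\mathbf C=n^2(n+1).\tag{7}$$

Put $\kappa_i=n^2-i(d-1)>0$ for $0\le i\le2n$. Since $d\le n/2$,
$$\sum_i\kappa_i=n(2n+1)(n-d+1)>n^2(n+1).\tag{8}$$
Choose a polynomial $E$ with $E(0)\ne0$ such that $E\mathbf C$ has entries in $\mathcal O$. By the Smith normal form and (7), the quotient $\mathcal O^{2n+1}/E\mathbf C\,\mathcal O^{2n+1}$ has dimension $n^2(n+1)+(2n+1)\deg E$ over $\mathbb F$.

By (8), the vectors of polynomials whose $i$th entry has degree less than $\kappa_i+\deg E$ form a space of larger dimension. So a nonzero one lies in $E\mathbf C\,\mathcal O^{2n+1}$. It can be found by linear algebra, because a vector lies in this submodule exactly when its product with the adjugate of $E\mathbf C$ is divisible by $\det(E\mathbf C)$. Dividing by $E$, we obtain $f\in\mathcal O[A,A',\Phi]$ with
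$$\xi^nf=\sum_{i=0}^{2n}w_it^i\neq0,\qquad\operatorname{ord}w_i\ge0,\qquad\deg w_i<\kappa_i.\tag{9}$$

Now substitute a solution $t$. If the result $Z^nf(Z)$ were nonzero, then by (9) it would have order at least $0$ and degree less than $n^2$. But $\operatorname{span}Z=n$ and $f(Z)\in\mathcal O$, so its span would be at least $n^2$. Hence it is zero.

Every solution is therefore a root of $\sum_iw_it^i$. Over $\mathbb Q$, we find the roots by factoring [14] and test each one. □

## 5. NUMERICAL EXAMPLE

The failure in Theorem 3.1 already occurs at the scale simulated in [1]. Take $N=31$, $L=6$ and $W=15$, so that $2L\le W\le N/2$ and $\delta=3$. The construction gives
$$\begin{aligned}
\mathbf x_1&=(1,14,63,90,\ \ 6,48,90,\ \dots),\\
\mathbf x_3&=(3,34,101,30,\ \ 18,96,30,\ \dots),\\
\mathbf x_{15}&=(15,98,49,6,\ \ 90,48,6,\ \dots),
\end{aligned}$$
where in each signal the last triple shown occurs nine times. The STFT magnitude of $\mathbf x_3$ determines it up to sign. Yet the rank-two matrix (2) satisfies the same constraints as $\mathbf x_3\mathbf x_3^T$ and has the same trace.

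## 6. FUTURE WORK

For $10L<W\le N/2$, $\delta\ge3$ and $N\equiv1\pmod L$, the largest number of nowhere-vanishing solutions up to sign lies between $2^\delta/\delta^2$ and $48L\cdot2^\delta$. The lower bounds hold down to half overlap, but we have not extended the algorithm to $2L\le W\le10L$. In particular, the complexity at $W=2L$ remains open.

We also do not know whether hardness at large overlap persists for nowhere-vanishing signals when the section $m=0$ is discarded, or what replaces $\delta$ for tapered windows. The stability of Algorithm 1 under noise has not been analyzed.
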